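\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\M}{{\cal M}_1}
\newcommand{\JP}{{\cal J}_P}
\newcommand{\JQ}{{\cal J}_Q}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\smallskip\noindent{\bf #1}}

\begin{document}
\title{Directed Information on Polish Spaces: Necessary and Sufficient Conditions for Compactness and Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite horizon directed information is studied for arbitrary Borel kernels on Polish alphabets, under weak convergence of joint distributions. For a fixed source with feedback, its sublevel sets are compact, under any compact constraint on the output marginal, if the law of the source and its one-step prediction errors depend continuously on a deterministic output sequence. This condition is necessary when the output alphabets have at least two points. For a fixed channel and a convex compact constraint on the input marginal, the feasible set is compact with directed information finite and upper semicontinuous if and only if finite soft quantizers of the input lose uniformly little information. When the optimized variable has a compact alphabet and is unconstrained, both equivalences extend to existence of an optimizer for every bounded continuous penalty. Existence theorems for feedback capacity and non-anticipative rate distortion follow.
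\end{abstract}

\section{Introduction}
Fix a horizon $n$, and let $X^n=(X_0,\ldots,X_n)$ and $Y^n=(Y_0,\ldots,Y_n)$ take values in products $\X=\X_{0,n}$ and $\Y=\Y_{0,n}$ of nonempty Polish spaces $\X_i$, $\Y_i$. Their joint law $J$ is generated by a feedback channel $\{p_i(dx_i|x^{i-1},y^{i-1})\}$ and a forward channel $\{q_i(dy_i|y^{i-1},x^i)\}$, and it has marginals $\mu_J$ on $\X$ and $\nu_J$ on $\Y$. Its directed information \cite{massey} is
\[
\I(J)=I(X^n\to Y^n)=\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).
\]
Write $\JP$ for the set of joint laws with given kernels $p_i$, $\JQ$ for the set with given kernels $q_i$, and $Jf=\int f\,dJ$. Two extremum problems are of interest.

\head{Feedback Capacity.} For a set ${\cal C}$ of input marginals and a cost $g$,
\begin{equation}
C^f_{0,n}=\sup\{\I(J):J\in\JQ,\ \mu_J\in{\cal C},\ Jg\le\kappa\}.\label{cap}
\end{equation}

\head{Non-Anticipative Rate Distortion.} For a distortion $d$ and a source $\{p_i\}$, which may react to past reproductions,
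\begin{equation}
R^c_{0,n}(D)=\inf\{\I(J):J\in\JP,\ Jd\le D\}.\label{rd}
\end{equation}

Charalambous and Stavrou \cite{cs12,cs16} approached these problems through weak convergence, extending the memoryless theory of \cite{csiszar,fozunbal}. The main compactness and lower semicontinuity theorems of \cite{cs12} assume that one alphabet is compact and that the fixed kernels are jointly weakly continuous. The capacity theorem there also uses jointly continuous densities and uniform integrability. Related compactness theorems are known for the laws of control systems with continuous transitions \cite{schal,saldi}, and for causal couplings of fixed marginals \cite{lassalle,jiang}. Without causality constraints, existence on noncompact alphabets is treated in \cite{fahs,zou}, and \cite{zou} raises the non-anticipative case as an open problem. These works give sufficient conditions. The present paper considers the following questions.
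\begin{itemize}
\item[1.] Exactly which sources give directed information compact sublevel sets?
\item[2.] Exactly which channels give a compact feasible set on which directed information is finite and upper semicontinuous?
\item[3.] Are these properties forced by the existence of optimizers?
\end{itemize}

Theorem~\ref{source} answers the first question when the output alphabets have at least two points. Its criterion involves only the response of the source to deterministic output sequences. It is strictly weaker than the hypothesis of \cite[Thm.~2, Part A]{cs12}, and it can hold when $\JP$ is not closed, so that compactness theorems for control systems do not apply. Theorem~\ref{channel} answers the second question for every convex compact ${\cal C}$. Both theorems answer the third question affirmatively, for unconstrained problems with bounded continuous penalties in which the optimized variable has a compact alphabet.

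Section~\ref{prelim} fixes notation and collects the tools. Section~\ref{main} proves the two characterizations, and Section~\ref{extremum} applies them to (\ref{cap}) and (\ref{rd}).

\section{Causal Channels and Their Joint Laws}\label{prelim}
All kernels are Borel, and the fixed ones are specified at every point. The space $\M({\cal Z})$ of probability measures on a Polish space ${\cal Z}$ carries the weak topology, $BC({\cal Z})$ denotes the bounded continuous functions, and $\rho$ is a complete metric. The expressions $p_if$ and $q_if$ denote integration in $x_i$ and $y_i$, respectively. Logarithms are natural.

\head{Fixed Feedback Channel.} For $y\in\Y$ let $P_y(dx)=\otimes_{i=0}^np_i(dx_i|x^{i-1},y^{i-1})$. This is the law of the source when the output is held at $y$. By disintegration, $J\in\JP$ if and only if
\begin{equation}
J[h\,(f-p_if)]=0\label{testP}
\end{equation}
for all $i$ and all continuous $[0,1]$-valued $f(x_i)$ and $h(x^{i-1},y^{i-1})$. The chain rule for relative entropy gives \cite{cs12}
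\begin{equation}
\I(J)=\D(J\|\Pi_{\nu_J})\quad(J\in\JP),\qquad \Pi_\nu(dx,dy)=P_y(dx)\nu(dy).\label{div}
\end{equation}

\head{Fixed Forward Channel.} In the same way, $J\in\JQ$ if and only if
\begin{equation}
J[h\,(f-q_if)]=0\label{testQ}
\end{equation}
for all $i$ and all continuous $[0,1]$-valued $f(y_i)$ and $h(x^i,y^{i-1})$. In particular $\JQ$ is convex. A measure $r\in\M(\Y)$ is always taken together with kernels $r_i(dy_i|y^{i-1})$ that generate it. For $J\in\JQ$ the chain rule gives, as in the variational equalities of \cite{cs16},
\begin{equation}
G(J,r):=\I(J)+\D(\nu_J\|r)=\sum_{i=0}^nJ\,\D(q_i\|r_i).\label{golden}
\end{equation}
Thus $G(\cdot,r)$ is affine.

\head{Tools.} We use Pinsker's inequality and the standard properties of relative entropy \cite{de}. It is jointly convex and lower semicontinuous, and $\beta'\ge c\beta$ implies $\D(\alpha\|\beta')\le\D(\alpha\|\beta)-\log c$. For measurable $f$ bounded below,
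\begin{equation}
\alpha f\le\D(\alpha\|\beta)+\log\beta e^f,\label{dv}
\end{equation}
and $\D(\alpha\|\beta)=\sup_{f\in BC}(\alpha f-\log\beta e^f)$. Hence, if $\D(\alpha\|\beta)\le R$ and $0\le h\le1$,
\begin{equation}
\alpha h\le\omega_R(\beta h),\qquad \omega_R(u):=\inf_{t>0}\frac{R+e^tu}{t}\downarrow0\quad(u\downarrow0).\label{omega}
\end{equation}
In particular, tightness passes from $\{\beta_k\}$ to $\{\alpha_k\}$ when $\D(\alpha_k\|\beta_k)$ is bounded.

Two further published results are needed.
\begin{itemize}
\item {\it Minimax theorem} \cite{fan}. Let $U$ be compact Hausdorff and convex, and $V$ convex. If $F:U\times V\to\mathbb R$ is convex and lower semicontinuous in $u$ and concave in $v$, then $\min_u\sup_vF=\sup_v\min_uF$.
\item {\it Simons' inequality} \cite{simons}. Let $(f_m)$ be uniformly bounded real functions on a set $S$, all of whose countable convex combinations attain their suprema. Then $\sup_S\limsup_mf_m\ge\inf\{\sup_Sf:f\in{\rm conv}(f_m)\}$.
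\end{itemize}

The next three lemmas adapt known ideas, and are proved in the form needed here. The first belongs to the theory of $ws$-convergence \cite{schal,balder}. The second is Kemperman's theorem \cite{kemperman}, with feedback. The third rests on the principle that attainment forces monotone continuity, for which see Delbaen \cite{delbaen}.

\begin{lemma}\label{ws}
Let ${\cal S},{\cal T}$ be Polish and $\gamma_k\to\gamma$ in $\M({\cal S}\times{\cal T})$. Suppose the ${\cal S}$-marginals $\sigma_k$ satisfy $\D(\sigma_k\|\lambda)\le R<\infty$ for one $\lambda\in\M({\cal S})$. Let $h\ge0$ be Borel, with $h(s,\cdot)$ lower semicontinuous at $t$ for $\gamma$-a.e.\ $(s,t)$. Then $\gamma h\le\liminf\gamma_kh$. Consequently $\gamma_kh\to\gamma h$ if $h$ is bounded, Borel and $\gamma$-a.e.\ continuous in $t$.
\end{lemma}
\begin{IEEEproof}
The functions $h_m(s,t)=\inf_{t'}\{h(s,t')\wedge m+m\rho(t,t')\}$ are universally measurable in $s$ and $m$-Lipschitz in $t$. They satisfy $0\le h_m\le h\wedge m$, and they increase to $h$ $\gamma$-a.e. Apply Lusin's theorem for a countable dense set of $t$. This gives a compact $S'$ with $\lambda({\cal S}\setminus S')\le\eps$ such that $h_m$ is continuous on $S'\times{\cal T}$. Extend this restriction to a continuous $[0,m]$-valued function.

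The marginal of $\gamma$ also has divergence at most $R$ from $\lambda$. By (\ref{omega}), the integrals of $h_m$ and of the extension differ by at most $m\omega_R(\eps)$, under $\gamma$ and under each $\gamma_k$. Hence $\gamma h_m=\lim_k\gamma_kh_m\le\liminf_k\gamma_kh$. Let $m\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{kemp}
If $N\subset\JQ$ is nonempty and convex and $C=\sup_N\I<\infty$, there is $r_N\in\M(\Y)$ with $G(J,r_N)\le C$ for all $J\in N$.
\end{lemma}
\begin{IEEEproof}
For $J,J'\in N$ and $\nu=t\nu_J+(1-t)\nu_{J'}$, affinity gives
\[
tG(J,\nu)+(1-t)G(J',\nu)=\I(tJ+(1-t)J')\le C.
\]
Choose $J_k\in N$ with $\I(J_k)\ge C-k^{-2}$. Taking $t=1/2$ and using Pinsker's inequality shows that $\nu_{J_k}$ is Cauchy in total variation. Call its limit $r_N$. Taking $J'=J_k$ and $t=1/k$ gives $G(J,\nu)\le C+1/k$, and these measures $\nu$ converge to $r_N$. Lower semicontinuity of $\D$ completes the proof.
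\end{IEEEproof}

\begin{lemma}\label{attain}
Let ${\cal Z}$ be Polish, $K\subset\M({\cal Z})$ nonempty, and $L:K\to\mathbb R$ bounded above. Suppose $L^*(\psi):=\sup_{J'\in K}(L(J')+J'\psi)$ is attained for every $\psi\in BC({\cal Z})$. If $J_k\in K$ and $L(J_k)\to c\in\mathbb R$, then $\{J_k\}$ is tight, and each limit point $J$ satisfies
\begin{equation}
c+J\psi\le L^*(\psi)\label{star}
\end{equation}
for all bounded universally measurable $\psi$. If such a $\psi$ has integral zero under every member of $K$, then $J\psi=0$.
\end{lemma}
\begin{IEEEproof}
Let $\phi_m\in BC({\cal Z})$ satisfy $|\phi_m|\le b$ and $\phi_m\downarrow\phi$. For penalties bounded by $b$, all maximizers lie in $S=\{L\ge\sup L-2b\}$. Simons' inequality for the decreasing functions $J'\mapsto L(J')+J'\phi_m$ on $S$ yields
\begin{equation}
L^*(\phi_m)\downarrow L^*(\phi).\label{down}
\end{equation}
Take a dense sequence $(z_j)$, a number $\delta>0$, and $\phi_m=1\wedge\min_{j\le m}\rho(\cdot,z_j)/\delta$, which decreases to $0$. For $s>0$ we have $sJ_k\phi_m\le L^*(s\phi_m)-\inf_lL(J_l)$. Letting $m\to\infty$ and then $s\to\infty$ gives $\sup_kJ_k\phi_m\to0$. So finitely many $\delta$-balls carry almost all the mass, uniformly in $k$. Since $\delta$ is arbitrary and $\rho$ is complete, $\{J_k\}$ is tight.

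Inequality (\ref{star}) is immediate for continuous $\psi$. It extends to bounded upper semicontinuous $\psi$ by (\ref{down}). By regularity of $J$, a bounded universally measurable function has bounded upper semicontinuous minorants with almost the same integral, so (\ref{star}) holds in general. For the last assertion, apply it to $s\psi$ and let $s\to\pm\infty$.
\end{IEEEproof}

\section{Compactness and Semicontinuity of Directed Information}\label{main}
\subsection{Lower Semicontinuity for a Fixed Feedback Channel}
For $1\le i\le n$ and continuous $f:\X_i\to[0,1]$, let
\[
m_{i,f}(y)=P_y(f-p_if)^2 .
\]
This is the least mean square error in predicting $f(X_i)$ from $X^{i-1}$ under $P_y$. Indeed, for bounded Borel $\phi(x^{i-1},y^{i-1})$,
\begin{equation}
P_y(f-\phi)^2=m_{i,f}(y)+P_y(p_if-\phi)^2.\label{pyth}
\end{equation}

\head{CP}: The map $y\mapsto P_y$ is weakly continuous, and every $m_{i,f}$ is continuous on $\Y$.
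\smallskip

The idea of requiring predictions to converge together with the process underlies Hellwig's information topology \cite{hellwig,adapted}. No result about that topology is used below.

\begin{theorem}\label{source}
Fix Borel kernels $\{p_i\}$ and consider the following statements.
\begin{itemize}
\item[A1)] For every $R<\infty$ and compact ${\cal N}\subset\M(\Y)$, the set $\{J\in\JP:\I(J)\le R,\ \nu_J\in{\cal N}\}$ is compact.
\item[A2)] For every $d\in BC(\X\times\Y)$, the functional $\I(J)+Jd$ attains its minimum on $\JP$.
\end{itemize}
{\bf Part A.} {\bf CP} implies A1), and hence lower semicontinuity of $\I$ on $\JP$.\\
{\bf Part B.} If each of $\Y_0,\ldots,\Y_{n-1}$ has at least two points, then {\bf CP} and A1) are equivalent. If $\Y$ is also compact, both are equivalent to A2).
\end{theorem}
\begin{IEEEproof}
{\it Part A.} Let $J_k$ lie in the set in A1). Pass to a subsequence with $\nu_k:=\nu_{J_k}\to\nu\in{\cal N}$. Continuity of $y\mapsto P_y\times\delta_y$ gives $\Pi_{\nu_k}\to\Pi_\nu$. By (\ref{div}) and (\ref{omega}), $\{J_k\}$ is tight, so we may assume $J_k\to J$. Then $\nu_J=\nu$ and $\D(J\|\Pi_\nu)\le R$. It remains to verify (\ref{testP}), which is clear for $i=0$.

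Fix $i\ge1$, $f$, $h$ and $\eps>0$, and put $F=p_if$. Choose a continuous $[0,1]$-valued $\phi(x^{i-1},y^{i-1})$ with $\Pi_\nu(F-\phi)^2<\eps^2$. By (\ref{pyth}) and {\bf CP},
\[
\Pi_{\nu_k}(F-\phi)^2=\Pi_{\nu_k}(f-\phi)^2-\nu_km_{i,f}\longrightarrow\Pi_\nu(F-\phi)^2 .
\]
The information bound carries this estimate over to the laws with feedback. By (\ref{omega}), both $J|F-\phi|$ and, for large $k$, $J_k|F-\phi|$ are at most $\omega_R(\eps)$. Since $J_k[h(f-\phi)]=J_k[h(F-\phi)]$ and $h(f-\phi)$ is continuous,
\[
|J[h(f-F)]|\le\omega_R(\eps)+\lim_k|J_k[h(f-\phi)]|\le2\omega_R(\eps).
\]
Letting $\eps\to0$ proves A1). For lower semicontinuity along $J_k\to J$, take ${\cal N}=\{\nu_{J_k}\}_k\cup\{\nu_J\}$.

{\it Part B.} When $\Y$ is compact, A1) with ${\cal N}=\M(\Y)$ implies A2). It therefore suffices to derive {\bf CP} from the following property.

$(\dagger)$ Every sequence in $\JP$ with $\I\le\log2$ and tight output marginals has a subsequence converging to a member of $\JP$.

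\noindent Indeed, A1) implies $(\dagger)$. So does A2), by (\ref{testP}) and Lemma~\ref{attain} with $L=-\I$ on $\{J\in\JP:\I(J)<\infty\}$.

Assume $(\dagger)$ and let $y^{(k)}\to y$ in $\Y$. The laws $P_{y^{(k)}}\times\delta_{y^{(k)}}$ belong to $\JP$ and have $\I=0$. The only member of $\JP$ with output marginal $\delta_y$ is $P_y\times\delta_y$. Hence $P_{y^{(k)}}\to P_y$.

Next fix $i\ge1$, $f$ and $\eps>0$. Let $F_k$ and $F$ be the functions of $x^{i-1}$ obtained from $p_if$ at $y^{(k)}$ and $y$. Choose a continuous $[0,1]$-valued $\phi(x^{i-1})$ with $P_y|F-\phi|\le\eps$. Pick $b\in\Y_{i-1}\setminus\{y_{i-1}\}$ and a continuous $\chi:\Y_{i-1}\to[0,1]$ that equals $1$ near $y_{i-1}$ and $0$ at $b$.

For a sign $\sigma\in\{-1,1\}$, define $J_k\in\JP$ as follows. The output is $y^{(k)}$, except that $Y_{i-1}=b$ whenever $\sigma(F_k-\phi)(X^{i-1})\le0$. The output takes at most two values, so $\I(J_k)\le\log2$, and the output marginals are tight. Put $\psi=\sigma\chi\,(f-\phi)\in BC(\X\times\Y)$. For large $k$,
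\[
J_k\psi=P_{y^{(k)}}\big(\sigma(F_k-\phi)\big)^+ .
\]
Under any limit point $J\in\JP$ we have $Y^{i-2}=y^{i-2}$ and $Y_{i-1}\in\{y_{i-1},b\}$. Thus $X^{i-1}$ has the same law as under $P_y$, and
\[
J\psi=J\big[{\bf 1}_{\{Y_{i-1}=y_{i-1}\}}\,\sigma(F-\phi)\big]\le\eps .
\]
Apply $(\dagger)$ to subsequences and add the results for the two signs. This gives $\limsup_kP_{y^{(k)}}|F_k-\phi|\le2\eps$. Since $P_{y^{(k)}}(f-\phi)^2\to P_y(f-\phi)^2$, identity (\ref{pyth}) yields $\limsup_k|m_{i,f}(y^{(k)})-m_{i,f}(y)|\le2\eps$. This proves {\bf CP}.
\end{IEEEproof}

Either of the following implies {\bf CP}.
\begin{itemize}
\item[a)] The map $y\mapsto P_y$ is continuous in total variation. This suffices because $m_{i,f}(y)$ is the infimum of $P_y(f-\phi)^2$ over Borel $\phi:\X_{0,i-1}\to[0,1]$. Every source without feedback is of this kind.
\item[b)] For each $y$ and $i$, the kernel $p_i$ is jointly weakly continuous at $(x^{i-1},y^{i-1})$ for $P_y$-a.e.\ $x$. This suffices by induction on $i$, the continuous mapping theorem, and the identity $m_{i,f}(y)=P_yf^2-P_y(p_if)^2$. Condition {\bf CA} of \cite{cs12} is the case of continuity everywhere.
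\end{itemize}

\begin{example}
Take real alphabets and $n\ge1$. Let $X_0$ have a density and let $X_{i+1}=X_i+{\rm sgn}(Y_i-X_i)$, with ${\rm sgn}\,0=0$. Under $P_y$, the variable $X_i\in X_0+\mathbb Z$ has no atoms, so b) holds. Yet $\JP$ is not closed. With $Y_0=X_0+1/k$ and later outputs zero, the limit has $Y_0=X_0$ and $X_1=X_0+1$. Thus the information bound in A1) is essential.
\end{example}

\begin{example}
Take $n=2$, $\X_i=[-1,1]$ and $\Y_i=[0,1]$. Let $X_0=0$, $X_1=Y_0Z$ and $X_2=Z$, where $Z$ is a fair sign independent of $Y_0$. Then $P_y$ is weakly continuous. For $f(x)=(1+x)/2$, however, $m_{2,f}(y)$ is $0$ when $y_0>0$ and $1/4$ when $y_0=0$. By Part B, some bounded continuous distortion has no minimizer in A2).
\end{example}

\subsection{Upper Semicontinuity for a Fixed Forward Channel}
Fix Borel kernels $\{q_i\}$ and a nonempty convex compact set ${\cal C}\subset\M(\X)$. Put
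\[
K=\{J\in\JQ:\mu_J\in{\cal C}\}.
\]
Examples of ${\cal C}$ are an average power constraint on a Euclidean space, and $\M(\X)$ when $\X$ is compact. Continuity of $\I$ on $K$ is too much to ask.

\begin{example}
Let $n=1$, let $\X_0$ be a point, let $Y_0$ be uniform on $[0,1]$, and let $Y_1=X_1\in\{0,1\}$. If $X_1$ is the $k$-th binary digit of $Y_0$, then $\I=0$. As $k\to\infty$ the joint laws converge to one in which $X_1$ is a fair bit independent of $Y_0$, and there $\I=\log2$. This channel has a bounded continuous density. So the continuity assertion of \cite[Thm.~4]{cs12} cannot be read as a statement about weak convergence of joint laws.
\end{example}

Maximization needs only upper semicontinuity, which is characterized next. A {\it soft quantizer} at time $i$ is a finite family of continuous functions $\pi_a:\X_{0,i}\to[0,1]$ with sum one. Given $(X^n,Y^n)$, its label $T_i$ equals $a$ with probability $\pi_a(X^i)$. Then
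\begin{equation}
I(X^i;Y_i|Y^{i-1})=I(T_i;Y_i|Y^{i-1})+I(X^i;Y_i|Y^{i-1},T_i),\label{split}
\end{equation}
so the last term is the information lost by quantizing.

\head{CQ}: For every $i$ and $\eps>0$ there is a soft quantizer with $I(X^i;Y_i|Y^{i-1},T_i)\le\eps$ for all $J\in K$.
\smallskip

Uniform approximation was used in a similar spirit by Shirokov \cite{shirokov} to prove continuity of quantum entropies. Call a forward channel $\tilde Q=\{\tilde q_i\}$ {\it tame} if
\[
\tilde q_i(dy_i|y^{i-1},x^i)=e^{\psi_i(x^i,y^i)}\,r_i(dy_i|y^{i-1})
\]
for some $r\in\M(\Y)$ and bounded Borel functions $\psi_i$ that are continuous in $x^i$. With $\psi=\sum_i\psi_i$, identity (\ref{golden}) gives
\begin{equation}
\Delta(J,\tilde Q):=\sum_{i=0}^nJ\,\D(q_i\|\tilde q_i)=\I(J)+\D(\nu_J\|r)-J\psi,\qquad J\in\JQ.\label{delta}
\end{equation}

\begin{theorem}\label{channel}
{\bf Part A.} Condition {\bf CQ} is equivalent to each of the following.
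\begin{itemize}
\item[B1)] $K$ is compact, and $\I$ is finite and upper semicontinuous on $K$.
\item[B2)] For every $\eps>0$ there is a tame $\tilde Q$ with $\sup_{J\in K}\Delta(J,\tilde Q)\le\eps$.
\end{itemize}
{\bf Part B.} If $\X$ is compact and ${\cal C}=\M(\X)$, these are also equivalent to the following.
\begin{itemize}
\item[B3)] For every $g\in BC(\X\times\Y)$, the functional $\I(J)-Jg$ attains a finite maximum on $\JQ$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
{\it Step 1: B2) implies B1).} Take $\tilde Q$ as in B2). By (\ref{delta}),
\begin{equation}
\I(J)+\D(\nu_J\|r)\le\eps+\|\psi\|_\infty,\qquad J\in K.\label{bound}
\end{equation}
Hence $\I$ is bounded on $K$, the set $K$ is tight, and Lemma~\ref{ws} applies to convergent sequences from $K$, with ${\cal S}=\Y$. On $K$, the functional $\I$ is within $\eps$ of $J\psi-\D(\nu_J\|r)$, which is upper semicontinuous by that lemma. Since $\eps$ is arbitrary, $\I$ is upper semicontinuous.

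To prove closedness, let $J_k\in K$ converge to $J$. Then $\mu_J\in{\cal C}$. Suppose inductively that $J$ satisfies (\ref{testQ}) at all times before $i$. Draw $(X^n,Y^{i-1})$ from $J$, and then draw $Y_i,\ldots,Y_n$ successively from $q_i,\ldots,q_n$. The resulting law $J'$ satisfies (\ref{testQ}) at all times and has input marginal $\mu_J$. Thus $J'\in K$, and it agrees with $J$ on $(X^i,Y^{i-1})$.

By Pinsker's and Jensen's inequalities, $|q_if-\tilde q_if|$ has integral at most $\sqrt\eps$ under each $J_k$ and under $J'$, hence also under $J$. The function $h(f-\tilde q_if)$ is bounded and continuous in $x$. Lemma~\ref{ws} therefore gives
\[
|J[h(f-q_if)]|\le\sqrt\eps+\lim_k|J_k[h(f-\tilde q_if)]|\le2\sqrt\eps .
\]
Letting $\eps\to0$ completes the induction.

{\it Step 2: B1) implies B2).} We first construct a single $\bar r$ for which $G(\cdot,\bar r)$ is bounded and upper semicontinuous on $K$. By B1), $C=\sup_K\I$ is finite. Balls of the bounded Lipschitz metric are convex, so $K$ has a countable base $N_1=K,N_2,\ldots$ of nonempty convex relatively open sets. Using Lemma~\ref{kemp}, put $\bar r=\sum_j2^{-j}r_{N_j}$. Then $G(\cdot,\bar r)\le C+\log2$ on $K$, so Lemma~\ref{ws} applies to convergent sequences in $K$.

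Let $J_k\to J$ in $K$ and $0<\eta<1$. Choose a basic set $N\ni J$ with $\sup_N\I\le\I(J)+\eta$. Put $r'=(1-\eta)r_N+\eta\bar r$. Then $w=\log(dr'/d\bar r)$ has a bounded Borel version, and for large $k$,
\[
G(J_k,\bar r)=G(J_k,r')+\nu_{J_k}w\le\I(J)+\eta-\log(1-\eta)+\nu_{J_k}w .
\]
By Lemma~\ref{ws} and (\ref{dv}), $\nu_{J_k}w\to\nu_Jw\le\D(\nu_J\|\bar r)$. Letting $\eta\to0$ gives $\limsup_kG(J_k,\bar r)\le G(J,\bar r)$.

The tame channels with reference $\bar r$ form a convex set under mixing of each kernel. For these channels, $\Delta(J,\tilde Q)=G(J,\bar r)-J\psi$ is finite, convex in $\tilde Q$, and affine and upper semicontinuous in $J$. By the minimax theorem applied to $-\Delta$, it suffices to show $\inf_{\tilde Q}\Delta(J,\tilde Q)=0$ for each fixed $J$.

For $f\in BC(\X_{0,i}\times\Y_{0,i})$, the function $\psi_i=f-\log(\bar r_ie^f)$ defines a tame kernel. Jensen's inequality gives $J\psi_i\ge Jf-\log J(\bar r_ie^f)$. By the variational formula following (\ref{dv}), the supremum of the right side over $f$ is $J\,\D(q_i\|\bar r_i)$. Summing over $i$ proves the claim.

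{\it Step 3: B2) implies {\bf CQ}.} Take $\tilde Q$ as in B2) and fix $i$. Choose a nonempty compact $B\subset\X_{0,i}$ with $2\|\psi_i\|_\infty J(X^i\notin B)\le\eps$ on $K$. Cover $B$ by finitely many open $\delta$-balls with centers $z_a\in B$. Take a partition of unity subordinate to these balls and the complement of $B$, and assign an arbitrary point $z_a$ to the last label. The Borel functions
\[
o_\delta(y^i)=\sup\{|\psi_i(z,y^i)-\psi_i(z',y^i)|:z,z'\in B,\ \rho(z,z')<\delta\}
\]
are bounded and decrease to zero as $\delta\downarrow0$. By (\ref{bound}) and (\ref{omega}), $\sup_{J\in K}\nu_Jo_\delta\to0$. Replacing the conditional law of $Y_i$ given $(Y^{i-1},T_i)$ by another kernel can only increase the mean divergence. Hence
\begin{align*}
I(X^i;Y_i|Y^{i-1},T_i)&\le\E\,\D\big(q_i(\cdot|Y^{i-1},X^i)\,\|\,\tilde q_i(\cdot|Y^{i-1},z_{T_i})\big)\\
&\le\eps+\E[\psi_i(X^i,Y^i)-\psi_i(z_{T_i},Y^i)]\le2\eps+\nu_Jo_\delta ,
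\end{align*}
which gives {\bf CQ}.

{\it Step 4: {\bf CQ} implies B2).} By (\ref{split}), $C=\sup_K\I$ is finite. Let $r=r_K$ be given by Lemma~\ref{kemp}. Fix $i$, $\eps>0$, $0<\eta<1$, and a quantizer as in {\bf CQ}, with $M$ labels. Let $\lambda$ be the product of the $y^i$-marginal of $r$ and the uniform law on the labels. Define
\[
{\cal W}=\{w(y^i,a)\in L^2(\lambda):\ w\ge\log\eta\ \text{ and }\ r_ie^{w}\le1\quad\lambda\text{-a.e.}\}.
\]
This set is convex, closed by Fatou's lemma, and bounded because $w^2\le(\log\eta)^2+2e^w$. It is therefore weakly compact in $L^2(\lambda)$.

Under $J\in K$, the pair $(Y^i,T_i)$ has a $\lambda$-density $u$ with $\lambda(u\log u)\le C+\log M$. Put $u_t=u{\bf 1}_{\{u>t\}}$ and $c_t=\lambda u_t$. If $c_t>0$, applying (\ref{dv}) to the density $u_t/c_t$ gives
\[
c_t\log\eta\le\lambda(u_tw)\le\lambda(u_t\log u_t)-c_t\log c_t,\qquad w\in{\cal W}.
\]
Both bounds vanish as $t\to\infty$. So $w\mapsto\lambda(uw)$ is a uniform limit of weakly continuous functionals on ${\cal W}$. Consequently
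\[
F(J,w)=J\,\D(q_i\|r_i)-\E\,w(Y^i,T_i)
\]
is finite, affine in each variable, and weakly continuous in $w$.

For fixed $J$, let $\theta$ be the conditional $r_i$-density of $Y_i$ given $(Y^{i-1},T_i)$, set to $1$ where it is undefined. Then $w=\log(\eta+(1-\eta)\theta)$ lies in ${\cal W}$, and
\[
F(J,w)\le I(X^i;Y_i|Y^{i-1},T_i)-\log(1-\eta)\le\eps-\log(1-\eta).
\]
By the minimax theorem, one $w\in{\cal W}$ satisfies $F(J,w)\le\eps-\log(1-\eta)$ for all $J\in K$.

Take a Borel version of $w$ satisfying the constraints everywhere, and normalize $e^{w(\cdot,a)}r_i$ to a probability kernel $s_a(dy_i|y^{i-1})$. Normalization does not decrease the density, so $J\sum_a\pi_a\D(q_i\|s_a)\le F(J,w)$. Put
\[
\bar s=\frac1M\sum_as_a,\qquad \tilde q_i=\eta\bar s+(1-\eta)\sum_a\pi_a(x^i)s_a .
\]
The density of $\tilde q_i$ with respect to $\bar s$ lies in $[\eta,M]$ and is continuous in $x^i$, so this kernel is tame. By convexity, $J\,\D(q_i\|\tilde q_i)\le\eps-2\log(1-\eta)$ on $K$. Doing this for every $i$ proves B2), and completes Part A.

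{\it Step 5: Part B.} Here $K=\JQ$, and B1) clearly implies B3). Assume B3). Taking $g=0$ shows $C=\sup_K\I<\infty$. Apply Lemma~\ref{attain} with $L=\I$. Every sequence in $K$ has a subsequence along which $\I(J_k)\to c$ and $J_k\to J$, and $J\in K$ by (\ref{testQ}). It remains to show $c\le\I(J)$.

Let $0<\eta<1$, $r=(1-\eta)\nu_J+\eta r_K$ and $\ell(x^n,y^{n-1})=\sum_i\D(q_i\|r_i)$. By (\ref{golden}),
\[
\I(J')\le J'\ell\le C-\log\eta\quad(J'\in K),\qquad J\ell\le\I(J)-\log(1-\eta).
\]
Define recursively
\[
W_n=\ell,\qquad V_i(x^{i-1},y^{i-1})=\sup_{x_i}W_i(x^i,y^{i-1}),\qquad W_{i-1}=q_{i-1}V_i .
\]
By the finite horizon dynamic programming theorem for Borel models with nonnegative reward \cite[Props.~7.47, 7.48, 8.2]{bs}, these functions are universally measurable, and $V_0$ is the supremum of the expectation of $\ell$ over all universally measurable policies. Each policy induces a law satisfying (\ref{testQ}), so $V_0<\infty$.

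For $J'\in K$ we have $J'W_i\le J'V_i=J'W_{i-1}\le\cdots\le V_0$. Hence $\Gamma=\sum_i(V_i-W_i)\ge0$, with $\infty-\infty:=0$, satisfies $J'\Gamma=V_0-J'\ell$. It follows that $L^*(\Gamma\wedge t)\le V_0$ for every $t>0$. Now (\ref{star}) and monotone convergence give
\[
c\le V_0-J\Gamma=J\ell\le\I(J)-\log(1-\eta).
\]
Let $\eta\to0$.
\end{IEEEproof}

For channels that are continuous in the input in total variation, the criterion reduces to an integrability test.

\head{TV}: For all $i$ and $J\in K$, the map $q_i(\cdot|y^{i-1},\cdot)$ is continuous in total variation at $x^i$, for $J$-a.e.\ $(x^i,y^{i-1})$.

\head{UI}: There is $r\in\M(\Y)$ such that, for all $i$, $q_i\ll r_i$ a.s.\ under every $J\in K$, and $\xi_i=dq_i/dr_i$ satisfies
\[
\lim_{t\to\infty}\sup_{J\in K}J(\log\xi_i-t)^+=0 .
\]

\begin{theorem}\label{test}
{\bf CQ} implies {\bf UI}. Under {\bf TV}, the two conditions are equivalent.
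\end{theorem}
\begin{IEEEproof}
Assume {\bf CQ}. Take tame channels $\tilde Q^m$ with $\Delta\le1/m$ on $K$ and reference kernels $r_i^m$. Put $r_i=\sum_{m\ge1}2^{-m}r_i^m$. Then $\tilde q_i^m\le c_mr_i$ for some constants $c_m$. The negative part of $\log(d\alpha/d\beta)$ has $\alpha$-integral at most $\sup_A|\alpha(A)-\beta(A)|$, because $\log u\le u-1$. Pinsker's inequality therefore gives
\[
J(\log\xi_i-\log c_m)^+\le J\Big(\log\frac{dq_i}{d\tilde q_i^m}\Big)^+\le m^{-1}+m^{-1/2},\qquad J\in K,
\]
which proves {\bf UI}.

Assume {\bf TV} and {\bf UI}. Let $\xi_i$ be a jointly Borel density of the absolutely continuous part of $q_i$. For $t>0$ put $\ell_i^t=r_i[\xi_i\min(\log\xi_i,t)]$, which lies in $[-1/e,t]$. At each continuity point in {\bf TV}, the map $x^i\mapsto\xi_i\in L^1(r_i)$ is continuous. So is $\ell_i^t$, since $u\min(\log u,t)$ is uniformly continuous on $[0,\infty)$. By {\bf UI}, $\sum_iJ\ell_i^t\to G(J,r)$ uniformly on $K$. Thus $G(\cdot,r)$ is bounded on $K$, and it is continuous there by Lemma~\ref{ws}. By (\ref{golden}), $\I$ is bounded and upper semicontinuous, and $K$ is tight.

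For closedness, repeat the induction in Step 1 above. The limit $J$ agrees on $(X^i,Y^{i-1})$ with a member of $K$. Hence $h(f-q_if)$ is $J$-a.e.\ continuous in $x$, and Lemma~\ref{ws} gives (\ref{testQ}) directly. This proves B1).
\end{IEEEproof}

By Scheff\'e's lemma, {\bf TV} holds whenever each $q_i$ has an $r_i$-density that is continuous in $x^i$. Neither continuity in the outputs nor compactness of $\Y$ is needed.

\section{Existence in the Extremum Problems}\label{extremum}
\subsection{Attainment of Feedback Capacity}
\begin{theorem}\label{capacity}
Let ${\cal C}$ be nonempty, convex and compact.
\begin{itemize}
\item[1)] Suppose {\bf CQ} holds, $g:\X\times\Y\to[0,\infty]$ is Borel and lower semicontinuous in $x$, and (\ref{cap}) is feasible. Then the supremum is finite and attained, and all maximizers have the same output marginal.
\item[2)] Let $\X_i=\Y_i=\mathbb R^m$ and ${\cal C}=\{\mu:\int|x|^2d\mu\le S\}$, with $0\le S<\infty$. Let the noise $Z^n$ have a density, a finite first moment and finite differential entropy. Let $q_i$ be the law of $x_i+Z_i$ given $Z^{i-1}=y^{i-1}-x^{i-1}$, for any Borel version of the noise conditionals. Then {\bf CQ} holds.
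\end{itemize}
\end{theorem}
\begin{IEEEproof}
1) By (\ref{bound}) and Lemma~\ref{ws}, the feasible set $N$ is a closed convex subset of $K$. So B1) gives a maximizer. By Lemma~\ref{kemp}, every maximizer satisfies $\D(\nu_J\|r_N)=0$.

2) Under every $J\in\JQ$, the difference $Y^n-X^n$ has the noise law, and we denote it by $Z^n$. Let $\gamma(du)=e^{-|u|-c}du$ be a probability measure on $\mathbb R^m$. For integrable $U^i$, the conditional differential entropy is
\begin{equation}
{\sf h}(U_i|U^{i-1})=\E|U_i|+c-\D\big({\rm Law}(U^i)\,\|\,{\rm Law}(U^{i-1})\times\gamma\big).\label{ent}
\end{equation}
The numbers ${\sf h}(Z_i|Z^{i-1})$ are bounded above and have a finite sum, so each is finite.

Fix $i$ and use the quantizer of Step 3, with $B$ the closed ball of radius $k$ about the origin, $\delta=1/k$, and the point $0$ for the last label. Put $U^i=Y^i-z_{T_i}$. Then $\E|U^i-Z^i|=\E|X^i-z_{T_i}|\le(1+S)/k$ on $K$. Since $U^{i-1}$ is a function of $(Y^{i-1},T_i)$,
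\[
I(X^i;Y_i|Y^{i-1},T_i)={\sf h}(U_i|Y^{i-1},T_i)-{\sf h}(Z_i|Z^{i-1})\le{\sf h}(U_i|U^{i-1})-{\sf h}(Z_i|Z^{i-1}).
\]
Along any sequence $J_k\in K$, the law of $U^i$ converges to that of $Z^i$, together with its first moments. By (\ref{ent}) and lower semicontinuity of $\D$, the right side has upper limit at most zero. This proves {\bf CQ}.
\end{IEEEproof}

In 2) the noise may have arbitrary memory and a discontinuous density, so the kernels $q_i$ need not be even weakly continuous in the past inputs.

\subsection{Attainment of the Non-Anticipative Rate Distortion Function}
Compactness of $\Y$ is replaced by the following coercivity condition.

\head{CD}: For every $i$, compact $B\subset\X_{0,i}\times\Y_{0,i-1}$ and $t<\infty$, there is a compact $B'\subset\Y_i$ such that $d(x,y)>t$ whenever $(x^i,y^{i-1})\in B$ and $y_i\notin B'$.
\smallskip

This is automatic for compact $\Y$. On Euclidean alphabets it holds if $d\ge\sum_i|x_i-y_i|^s$ for some $s>0$.

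\begin{theorem}\label{ratedist}
Suppose {\bf CP} and {\bf CD} hold, $d:\X\times\Y\to[0,\infty]$ is lower semicontinuous, $D<\infty$, and (\ref{rd}) is feasible. Then the infimum is attained. For a source without feedback, {\bf CP} is automatic, and it suffices that $d$ be Borel, lower semicontinuous in $y$, and satisfy {\bf CD}.
\end{theorem}
\begin{IEEEproof}
If the infimum is infinite, every feasible law attains it. Otherwise take a minimizing sequence with $\I(J_k)\le R$. Suppose the laws of $Y^{i-1}$ are tight, which is vacuous for $i=0$. The $x^i$-marginal of $P_y$ depends continuously on $y^{i-1}$ alone. Hence the $(x^i,y^{i-1})$-marginals of $\Pi_{\nu_{J_k}}$ are tight. By (\ref{div}) and (\ref{omega}), so are those of $J_k$. With $B$, $t$ and $B'$ as in {\bf CD},
\[
J_k(Y_i\notin B')\le J_k\big((X^i,Y^{i-1})\notin B\big)+D/t ,
\]
so the laws of $Y^i$ are tight. By induction, $\{\nu_{J_k}\}$ is tight.

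Theorem~\ref{source} gives a subsequence converging to some $J\in\JP$ with $\I(J)\le R^c_{0,n}(D)$. Lower semicontinuity of $d$ gives $Jd\le D$. Without feedback the input marginal is fixed, and this last inequality follows from Lemma~\ref{ws} with ${\cal S}=\X$.
\end{IEEEproof}

The theorem removes from \cite[Thm.~6]{cs12} the compactness of $\Y$, the continuity assumed of the reproduction kernels, and the absence of feedback. It answers the question of \cite{zou} for distortions satisfying {\bf CD}. For sources without feedback, closedness of the causality constraint is known from causal transport \cite{lassalle,jiang}. The new case is that of sources with feedback and discontinuous kernels.

\section{Conclusion}
At a finite horizon, compactness together with semicontinuity of directed information is characterized by continuity of the source law and its prediction errors when the source is fixed and the output alphabets are nontrivial. It is characterized by uniform input quantization when the channel is fixed and the input constraint is convex and compact. In the unconstrained compact case, no weaker conditions guarantee optimizers for all bounded continuous penalties. A particular cost may still have an optimizer when the conditions fail, and attainment of the per unit time limits is not addressed here.

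\end{document}
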